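# The Product Law for Tensor Recovery with Fused Low-rankness and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual tensors tend to be both low-rank (**L**) and smooth (**S**). Wang, Peng, Qin, Wang and Meng fused the two priors in the tensor correlated total variation (t-CTV) and observed that it works with 99.5% of the entries missing. They suggested that its sampling rate is governed by the *product* of a rank ratio and a smoothness ratio, but proved no recovery at that rate. We determine when this product law holds. Consider bounded tensors with $N\times N$ faces, t-SVD rank $R$, and a fraction $\rho\ge 4R/N$ of nonzero spatial differences. With one extra zeroth-order term, t-CTV reaches any fixed accuracy at sampling rate $(R/N)\rho$, up to one logarithm. This needs no incoherence and tolerates outliers in a third of the samples. No method can do with less, while every sum of the tensor nuclear norm and anisotropic total variation needs rate $\min\{R/N,\rho\}$. Without the extra term the threshold is $(R\rho^2/N)^{2/3}$. Above these thresholds, the error on tensors with smooth singular vectors decays quadratically. For a rank-$R$ matrix whose singular vectors vary on the scale $N/K$, the relative error from $m$ samples is $(RK/m)^2$ up to logarithms, which is minimax optimal. The size $N$ enters only through logarithms, so almost all rows and columns may be unobserved.

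## 1 Introduction

Images, videos and spectral cubes are stored as tensors, and often only some of their entries are available or reliable. Restoring such data requires priors. Two common ones are low-rankness (**L**), encoded by the tensor nuclear norm (TNN) $\|\cdot\|_\circledast$, and smoothness (**S**), encoded by total variation (TV). Given the entries of $\mathcal T_0$ on a set $\Omega$, the usual **L**+**S** model is

$$\min_{\mathcal T}\ \alpha_1\|\mathcal T\|_\circledast+\alpha_2\|\mathcal T\|_{\rm TV}\quad\text{s.t.}\quad \mathscr P_\Omega(\mathcal T)=\mathscr P_\Omega(\mathcal T_0).\tag{1}$$

Wang et al. [1] replaced this sum by the t-CTV, the average TNN of the gradient tensors. In their experiments it gives usable images at sampling rates where (1) gives nothing. To explain this, they associated with an order-$d$ tensor of side $N$, rank $R$ and gradient sparsity $S$ the sample counts

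$$N^d\min\Big\{\frac RN,\frac S{N^d}\Big\}\ \text{ for model (1)},\qquad N^d\cdot\frac RN\cdot\frac S{N^d}\ \text{ for t-CTV}.\tag{2}$$

The second count would mean that the savings from the two priors multiply. However, [1, Thm. 5] only bounds from above a level below which recovery fails. It does not show that any number of samples suffices. The recovery theorem stated in [1] asks for as many samples as the pure **L** theory. It has thus remained open whether fusion gives the gain for which it was designed.

At the product rate, recovery from entries must be approximate, because a jump cannot be located exactly among unobserved rows. With this understanding we settle the question. Our contributions are as follows.

1. **The product law is achievable.** After a zeroth-order term is added, t-CTV recovers every bounded low-rank tensor with sparse gradients at the product rate, even with outliers (Theorem 1). Each smooth mode beyond the first two contributes one more factor $S/N^d$.
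2. **The error decays quadratically.** For tensors with smooth singular vectors, the relative error is inversely proportional to the square of the sampling rate, whatever the singular values (Theorem 2). This covers the original parameter-free model of [1].
3. **These rates are optimal.** No estimator improves on the product law or, for matrices, on the quadratic bound, apart from logarithms (Theorem 3).
4. **Fusion provably beats summation.** Model (1) needs the first count in (2) even for constant accuracy, for all weights and all masks. We also find the threshold of the unmodified t-CTV (Theorem 4).

Section 2 reviews related work, Section 3 fixes the t-SVD notation, and Section 4 defines the regularizer. Section 5 gives the models and theorems, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Works

### 2.1 Low-rank tensor recovery

Nuclear norm minimization completes an incoherent $N\times N$ matrix of rank $R$ from $RN$ entries, up to logarithms [2], [3], [4]. The t-SVD [5] carries this theory to tensor completion and tensor robust PCA [6], [7], [8]. All these results need samples in every horizontal and lateral slice.

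### 2.2 Joint low-rank and smooth tensor recovery

Oymak et al. [9] showed that, for exact recovery, a sum of norms typically does no better than its best term. Nuclear norms of gradients were proposed for matrices in [10] and for tensors in [1]. Peng et al. [11] treat other filters and note that their bounds do not improve on those for the nuclear norm. Cao et al. [12] analyse a nonconvex variant under exponential-family noise, with bounds that grow with the square of the gradient sparsity. We know of no guarantee at the product rate for any regularizer of this family.

The parameter count $RK$, for rank $R$ and effective resolution $K$, is known for other estimators. The closest work is by Koltchinskii and Rangel [13], who find minimax rates for noisy low-rank smooth kernels on graphs, using a nuclear norm plus a squared Sobolev penalty. Their bounds on the root mean square error decay no faster than $m^{-1/2}$. Huang et al. [14] combine kernel smoothing with low-rank penalties. Inductive matrix completion reduces the dimension when suitable subspaces are supplied [15], [16]. For a fixed function of mixed smoothness, hyperbolic cross methods attain univariate rates, but do not exploit the rank [17].

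Our proofs use no dual certificate. They combine several known ideas:

- symmetrization and contraction for the absolute loss [18], [19];
- a sup-norm bound on projected noise, in the spirit of $\ell_1$ subspace embeddings [20];
- the heat flow, to write sampling noise as a divergence, as in random matching [21];
- Bregman distances [22], and the doubling of convergence order known for splines [23].

The new ingredient is the sampling inequality in Lemma 1.

## 3 High-order t-SVD Framework

We consider real tensors of size $n_1\times\cdots\times n_d$. The set $\Gamma$ of smooth modes contains $1$ and $2$, and $n_k=N\ge2$ for $k\in\Gamma$. Put
$$\gamma=|\Gamma|,\qquad \ell=n_3\cdots n_d,\qquad n=N^2\ell .$$
Matrices are the case $d=2$, $\ell=1$. The norms $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are entrywise. The constants $c,C,C_0$, and those in $\lesssim$ and $\asymp$, depend only on $d$.

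Apply the unnormalized discrete Fourier transform to $\mathcal X$ along modes $3,\dots,d$. We call the resulting $N\times N$ faces $X^{(1)},\dots,X^{(\ell)}$ the *slices* of $\mathcal X$.

**Definition 1** ([8]). The t-SVD rank, the TNN and the spectral norm are
$$\operatorname{rank}\mathcal X=\max_j\operatorname{rank}X^{(j)},\quad \|\mathcal X\|_\circledast=\frac1\ell\sum_j\|X^{(j)}\|_*,\quad \|\mathcal X\|=\max_j\|X^{(j)}\| .$$

Parseval's identity and Fourier inversion give
$$\langle\mathcal X,\mathcal Y\rangle=\frac1\ell\sum_j\langle X^{(j)},Y^{(j)}\rangle\le\|\mathcal X\|\,\|\mathcal Y\|_\circledast,\qquad \|\mathcal X\|_\infty\le\frac1\ell\sum_j\|X^{(j)}\|_\infty .\tag{3}$$

## 4 Correlated Total Variation with a Zeroth-order Term

Let $D$ be the cyclic difference matrix, $(Du)(x)=u(x+1)-u(x)$, and let $\nabla_k$ apply $D$ along mode $k\in\Gamma$. As in [1], TV-1 is $\sum_{k\in\Gamma}\|\nabla_k\mathcal T\|_1$ and TV-2 is $\sum_{k\in\Gamma}\|\nabla_k\mathcal T\|_{\rm F}$.

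**Definition 2.** For $\tau\ge0$ put $\nabla_0=\tau\,\mathrm{Id}$, $\Gamma_0=\Gamma\cup\{0\}$, and
$$J_\tau(\mathcal T)=\sum_{k\in\Gamma_0}\|\nabla_k\mathcal T\|_\circledast .$$

Thus $J_0/\gamma$ is the t-CTV of [1]. On slices, $\nabla_1$ acts as $X\mapsto DX$ and $\nabla_2$ as $X\mapsto XD^{\rm T}$. Every other $\nabla_k$ multiplies slice $j$ by a scalar $\chi_{kj}$, with $\chi_{0j}=\tau$.

## 5 Tensor Recovery at the Product Rate

### 5.1 Models

Let $\Omega\sim\operatorname{Ber}(p)$. With exact observations, the completion model is
$$\min_{\mathcal T}J_\tau(\mathcal T)\quad\text{s.t.}\quad\mathscr P_\Omega(\mathcal T)=\mathscr P_\Omega(\mathcal T_0).\tag{4}$$
With corrupted observations $\mathscr P_\Omega(\mathcal M)$, we use
$$\min_{\mathcal T}J_\tau(\mathcal T)+\lambda\|\mathscr P_\Omega(\mathcal T-\mathcal M)\|_1 .\tag{5}$$
For $\tau=0$, (4) is the completion model of [1], and (5) is its robust PCA model restricted to $\Omega$.

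Each point of $\Omega$ belongs to the outlier set $\Omega_0$ independently with probability $q\le1/3$. The values of $\mathcal M$ are arbitrary and may depend on $\Omega$ and $\Omega_0$. The misfit away from the outliers is measured by
$$\eta(\mathcal X)=p^{-1}\|\mathscr P_{\Omega\setminus\Omega_0}(\mathcal M-\mathcal X)\|_1 .$$
So $\eta(\mathcal T_0)$ accounts for dense noise and model error, and vanishes when there is none.

Both recovery theorems use a rank parameter $\nu\ge1/N$ and a smoothness parameter $\theta\ge1/N$. With $C_0$ a large constant, set
$$s=\frac p{C_0\log n},\qquad a=\Big(\frac{\nu\theta^\gamma}{N\ell}\Big)^{1/2},\qquad\lambda=\frac{10a}p .\tag{6}$$
The *sampling condition* is that one of the following holds:
$$\begin{aligned}&\tau=\theta\ \text{ and }\ s\ge\nu\theta^{\gamma-1};\\ &\tau=0\ \text{ and }\ s\ge\max\{\nu\theta^{\gamma-1},\,(\nu\theta^\gamma)^{\gamma/(\gamma+1)}\}.\end{aligned}\tag{7}$$

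### 5.2 Incoherence Conditions

The conditions in this subsection are not needed for Theorem 1. Let $U\Sigma V^*$ be the compact SVD of slice $j$ of $\nabla_k\mathcal T_0$ if $k\in\Gamma$, or of $\mathcal T_0$ if $k=0$. Put $P_{kj}=UU^*$ and $Q_{kj}=VV^*$, and let $\mathcal Z_k$ be the tensor with slices $UV^*$. It is real by conjugate symmetry.

**Definition 3.** Let $1/N\le\nu\le\theta$. The tensor $\mathcal T_0$ is *$(\nu,\theta)$-regular* if the following hold.

- **(R1)** The diagonal entries of all $P_{0j}$ and $Q_{0j}$ are at most $\nu$.
- **(R2)** The diagonal entries of all $D^{\rm T}P_{1j}D$ and $D^{\rm T}Q_{2j}D$ are at most $\nu\theta^2$. Moreover, $T_0^{(j)}=0$ whenever $|\chi_{kj}|>\theta$ for some $k\in\Gamma\setminus\{1,2\}$.
- **(R3)** $\theta\|\mathcal Z_0\|_\infty\le a$ and $\|\sum_{k\in\Gamma}\nabla_k^{\rm T}\mathcal Z_k\|_\infty\le a$.

One should think of $\nu=\mu R/N$, with $\mu$ the usual incoherence parameter. For $\Gamma=\{1,2\}$, slice-wise standard incoherence and joint incoherence of $\mathcal T_0$ and its gradients give these conditions with $\theta=4$. A smaller $\theta$ says that the singular vectors vary over about $1/\theta$ pixels. No condition is placed on the singular values.

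### 5.3 Main Results

We begin with the product law.

**Theorem 1.** *Let $R\ge1$, $\rho\ge1/N$ and $0<\epsilon\le1$. Suppose that*
$$\|\mathcal T_0\|_\infty\le1,\qquad\operatorname{rank}\mathcal T_0\le R,\qquad\|\nabla_k\mathcal T_0\|_1\le2\rho n\quad(k\in\Gamma).$$
*Assume (7) with $\nu=R/(N\epsilon^2)$ and $\theta=\rho/\epsilon$. Then, with probability at least $1-2n^{-10}$, every minimizer $\hat{\mathcal T}$ of (5) satisfies*
$$\|\hat{\mathcal T}-\mathcal T_0\|_1\le C\epsilon n+7\eta(\mathcal T_0).$$

If every gradient has at most $S\ge n/N$ nonzero entries, we may take $\rho=S/n$. For $\tau=\theta$, condition (7) then asks for an expected number of samples
$$pn\ \ge\ C_0\,\epsilon^{-\gamma-1}\cdot n\cdot\frac RN\cdot\Big(\frac Sn\Big)^{\gamma-1}\log n .$$
For $\gamma=2$ this is the product in (2), and for $\gamma>2$ it is smaller still. Here $S$ bounds the sparsity of all gradients, whereas [1] takes the sparsest one. This change is necessary, since a matrix that is constant along mode 1 still has $N$ free parameters.

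For regular tensors the error decays much faster.

**Theorem 2.** *Let $\mathcal T_0$ be $(\nu,\theta)$-regular and assume (7). With probability at least $1-n^{-10}$, every minimizer of (5) satisfies*
$$\|\hat{\mathcal T}-\mathcal T_0\|_1\le\Big(\frac{C_0\,\nu\theta^{\gamma-1}\log n}{p}\Big)^2\|\mathcal T_0\|_1+25\,\eta(\mathcal T_0).$$
*The same holds for (4), without the last term. If also $s\ge\nu\theta^{\gamma-2}$, the first term can be dropped.*

For a matrix with $\nu=\mu R/N$, $\theta=K/N$ and $m=pN^2$ expected samples, the relative error is $O\big((\mu RK\log N/m)^2\big)$. With $\tau=0$, model (4) achieves this without knowing any parameter.

**Remark 1.** Fix $f(x,y)=\sum_{i\le R}u_i(x)v_i(y)$ with periodic $C^2$ factors, and sample it on an $N\times N$ grid. Norms on the spans of the factors are equivalent. Hence, for large $N$, all singular vectors in Definition 3 have entries $O(N^{-1/2})$ and differences $O(N^{-3/2})$. The matrix is therefore $(C_f/N,C_f/N)$-regular, with $C_f$ depending only on $f$. So the model of [1] has relative error $O((\log N/m)^2)$ as soon as $m$ is a large multiple of $\log N$. Up to the logarithm, this is the rate of linear interpolation in *one* variable.

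We turn to lower bounds. In the next two theorems $R,K,N$ are powers of two with $4R\le K\le N/2$, we put $\rho=K/N$, and the observations are exact.

**Theorem 3.** *Consider any estimator, and any random or fixed mask that is independent of the tensor and has at most $m$ entries.*

*(a) If $m\le\frac12n\frac RN\rho^{\gamma-1}$, then $\mathbb E\|\hat{\mathcal T}-\mathcal T_0\|_1\ge n/2$ for some $\pm1$-valued $\mathcal T_0$ of rank at most $R$ whose gradients have at most $\rho n$ nonzero entries each.*

*(b) Let $d=2$, $K\ge CR\log N$ and $RK\le m\le RN/16$. There is a nonzero $(CR\log N/N,\ \rho)$-regular matrix for which, with probability at least $1/2$,*
$$\|\hat{\mathcal T}-\mathcal T_0\|_1\ge c\,(RK/m)^2\,\|\mathcal T_0\|_1 .$$

**Theorem 4.** *There is a $\{0,\pm1\}$-valued tensor $\mathcal T_0$ of rank $R$, whose gradients have at most $\rho n$ nonzero entries each, with the following properties.*

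*(a) Use TV-$i$ in (1), with $i\in\{1,2\}$ and any weights $\alpha_1,\alpha_2\ge0$ that are not both zero. For every mask with*
$$|\Omega|\le c\,n\min\Big\{\frac RN\rho^{\gamma-2},\ \rho^i\Big\},$$
*every minimizer satisfies $\|\hat{\mathcal T}-\mathcal T_0\|_1\ge cn$.*

*(b) Let $\tau=0$ and $N^{-\gamma}\le p\le c\,(R\rho^\gamma/N)^{\gamma/(\gamma+1)}$. With probability at least $0.9$, every minimizer of (4), or of (5) with any $\lambda$, satisfies $\|\hat{\mathcal T}-\mathcal T_0\|_1\ge cn$.*

*If $d=2$ and $K\ge CR$, both statements also hold for a $(CR/N,\rho)$-regular matrix with entries in $[-1,1]$.*

For $\Gamma=\{1,2\}$, the sampling rates for a small fixed error are therefore as follows, up to constants and one logarithm.

| Model | Necessary | Sufficient |
|---|---|---|
| TNN + TV-1 | $\min\{R/N,\rho\}$ | not studied here |
| TNN + TV-2 | $\min\{R/N,\rho^2\}$ | not studied here |
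| t-CTV ($\tau=0$) | $(R\rho^2/N)^{2/3}$ | $(R\rho^2/N)^{2/3}$ |
| t-CTV with $\tau=\theta$ | $(R/N)\rho$ | $(R/N)\rho$ |
| Best possible method | $(R/N)\rho$ | $(R/N)\rho$ |

For example, take rank-one matrices with $K=\sqrt N$. Model (1) needs order $N$ samples. Up to a logarithm, t-CTV needs $N^{2/3}$ and $J_\theta$ needs $N^{1/2}$. On regular matrices the model of [1] has an abrupt worst-case transition: below its threshold the error is of constant order, and above it the error is minimax optimal up to logarithms.

**Remark 2.** None of the recovery theorems of [1] is used here. Theorem 4(b), applied to the regular matrix with $R=1$ and $K=N/2$, shows that the sampling rate in [1, Thm. 4] cannot hold without a smoothness hypothesis.

## 6 Conclusion

In a fused regularizer the savings from low-rankness and smoothness can multiply, and in the sum model (1) they cannot. The t-CTV obtains part of this gain, and one zeroth-order term gives all of it. Several limitations remain. The bounds are for the absolute error and the Fourier transform. The weights $\tau=\theta$ and $\lambda$ depend on the class of tensors. We do not claim that the power of $\epsilon$ in Theorem 1 is optimal, and the optimality of the quadratic rate is proved only for matrices.

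## Appendix A: A Sampling Inequality

Let $\mathscr P_k$ multiply slice $j$ on the left by $P_{kj}$, and let $\mathscr Q_k$ multiply it on the right by $Q_{kj}$. For each $k$, these are commuting orthogonal projections on real tensors. Define the seminorms
$$b(\mathcal E)=\sum_{k\in\Gamma_0}\|(I-\mathscr P_k)(I-\mathscr Q_k)\nabla_k\mathcal E\|_\circledast,\qquad b'(\mathcal E)=\sum_{k\in\Gamma_0}\|(I-\mathscr P_k\mathscr Q_k)\nabla_k\mathcal E\|_\circledast,$$
and the signed empirical loss
$$\Phi(\mathcal E)=p^{-1}\big(\|\mathscr P_{\Omega\setminus\Omega_0}\mathcal E\|_1-\|\mathscr P_{\Omega_0}\mathcal E\|_1\big).$$
Put $\delta=\nu\theta^{\gamma-1}/s$ if $s<\nu\theta^{\gamma-2}$, and $\delta=0$ otherwise. By (7), $\delta\le1$.

**Lemma 1.** *Let $\nu,\theta\ge1/N$ and assume (7). Suppose that the projections come from a $(\nu,\theta)$-regular tensor, or that they are all zero. With probability at least $1-n^{-10}$, every tensor $\mathcal E$ satisfies*
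$$10a\,\Phi(\mathcal E)\ \ge\ 3a\|\mathcal E\|_1-\tfrac1{10}\big(b(\mathcal E)+\delta b'(\mathcal E)\big).\tag{8}$$

We use two standard tools. Put $r=10\log n$, and write $|Y|_r=(\mathbb E|Y|^r)^{1/r}$ for a random variable $Y$.

*Matrix Bernstein inequality* [24, Thm. 1.6]. Let $X_i$ be independent centered square matrices of size at most $n$. Suppose that $\|X_i\|\le M$, and that $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have norm at most $v$. Then $\mathbb P(\|\sum X_i\|\ge t)\le2n\exp(-t^2/(2v+2Mt/3))$. Integrating this tail gives
$$\Big|\,\big\|\textstyle\sum X_i\big\|\,\Big|_r\lesssim\sqrt{v\log n}+M\log n .\tag{9}$$

*Symmetrization and contraction* [18, Lemma 6.3 and Thm. 4.12]. Let $\xi_z=\varepsilon_z1_{z\in\Omega}/p$, with independent random signs $\varepsilon_z$. For every bounded set $\mathcal C$ of tensors,
$$\Big|\sup_{\mathcal E\in\mathcal C}|\Phi(\mathcal E)-\mathbb E\Phi(\mathcal E)|\Big|_r\le2\Big|\sup_{\mathcal E\in\mathcal C}\big|\textstyle\sum_z\xi_z|\mathcal E_z|\big|\Big|_r\le4\Big|\displaystyle\sup_{\mathcal E\in\mathcal C}|\langle\xi,\mathcal E\rangle|\Big|_r .\tag{10}$$
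The signs attached to the outliers are absorbed into the $\varepsilon_z$.

**Proof of Lemma 1.** We split $\xi$ into a part with small entries and divergences of tensors with small spectral norm.

*Step 1: scales.* Set
$$t_1=s^{-2/\gamma},\qquad t_0=\min\{(\delta/\theta)^2,t_1\},\qquad L=\min\{\sqrt{t_1},1/\tau\}.$$
From (7), $\nu,\theta\ge1/N$ and $\ell\ge N^{\gamma-2}$ we get
$$t_1\le N^2,\qquad\nu\theta^\gamma L\le s,\qquad a\le\nu\theta^{\gamma-1}\le s .\tag{11}$$
The definition of $\delta$ gives
$$\nu\theta^{\gamma-2}(1+t_0)^{-1/2}\le s\quad\text{if }t_0<t_1 .\tag{12}$$

*Step 2: decomposition.* Let $\mathscr H_t=\exp(-t\sum_{k\in\Gamma_0}\nabla_k^{\rm T}\nabla_k)$, and put
$$\mathcal F_k=\int_{t_0}^{t_1}\nabla_k\mathscr H_t\xi\,dt,\qquad\mathcal F_k'=\int_0^{t_0}\nabla_k\mathscr H_t\xi\,dt .$$
Then $\xi=\mathscr H_{t_1}\xi+\sum_k\nabla_k^{\rm T}(\mathcal F_k+\mathcal F_k')$. Define
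$$\zeta=\mathscr H_{t_1}\xi+\sum_k\nabla_k^{\rm T}\big[(\mathscr P_k+\mathscr Q_k-\mathscr P_k\mathscr Q_k)\mathcal F_k+\mathscr P_k\mathscr Q_k\mathcal F_k'\big].$$
It follows that
$$\xi-\zeta=\sum_k\nabla_k^{\rm T}\big[(I-\mathscr P_k)(I-\mathscr Q_k)\mathcal F_k+(I-\mathscr P_k\mathscr Q_k)\mathcal F_k'\big].$$
Hence, by (3),
$$|\langle\xi,\mathcal E\rangle|\le\|\zeta\|_\infty\|\mathcal E\|_1+\max_k\|\mathcal F_k\|\,b(\mathcal E)+\max_k\|\mathcal F_k'\|\,b'(\mathcal E).\tag{13}$$

*Step 3: spectral norms.* Let $0<T\le N^2$, and put $\Lambda=\min\{\sqrt T,1/\tau\}\le N$. Let $\mathscr G$ be the integral of $\nabla_k\mathscr H_t$ over a subinterval of $[0,T]$. On each slice, $\mathscr G$ is a Fourier multiplier $f(\omega_1,\omega_2)$, where $\omega_1,\omega_2$ are integers in $(-N/2,N/2]$.

Let $\sigma^2$ be the symbol of $\sum_k\nabla_k^{\rm T}\nabla_k$. Since $2|\sin(\pi\omega/N)|\ge4|\omega|/N$, we have $\sigma\ge\max\{\tau,(|\omega_1|+|\omega_2|)/N\}$. Therefore
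$$|f|\le\sigma\int_0^Te^{-t\sigma^2}dt\le\min\{\sqrt T,1/\sigma\}\le\frac{2N}{N/\Lambda+|\omega_1|+|\omega_2|}.$$

Let $e_z$ be the unit tensor at $z=(x,y,\dots)$. In the unitary Fourier bases, a slice $M_z$ of $\mathscr Ge_z$ has entries $N^{-1}f(\omega_1,\omega_2)e^{-2\pi i(\omega_1x+\omega_2y)/N}$, up to a common phase. Their moduli are at most $2/(1+|\omega_1|+|\omega_2|)$. The Hilbert matrix $(1/(1+i+j))_{i,j\ge0}$ has norm $\pi$. Splitting the frequencies by sign thus gives $\|M_z\|\le4\pi$.

By orthogonality of characters, $\sum_zM_zM_z^*$ is diagonal, with entries
$$\ell\sum_{\omega_2}|f(\omega_1,\omega_2)|^2\le12\,\ell N\Lambda .$$
The same bound holds for $\sum_zM_z^*M_z$. Now $|\xi_z|\le1/p$, $\mathbb E\xi_z^2=1/p$ and $(\log n)/p=1/(C_0s)$. Applying (9) to the block diagonal matrix of all slices, we obtain
$$\big|\,\|\mathscr G\xi\|\,\big|_r\lesssim C_0^{-1/2}\big(\sqrt{N\ell\Lambda/s}+1/s\big).$$

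For $\mathcal F_k$ we have $\Lambda=L$. For $\mathcal F_k'$ we have $\Lambda\le\delta/\theta$, and $\mathcal F_k'=0$ if $\delta=0$. Since $a^2N\ell=\nu\theta^\gamma$, (11) yields
$$a\,\big|\,\|\mathcal F_k\|\,\big|_r\lesssim C_0^{-1/2},\qquad a\,\big|\,\|\mathcal F_k'\|\,\big|_r\lesssim C_0^{-1/2}\delta .\tag{14}$$

*Step 4: the entries of $\zeta$.* We have $\zeta_z=\langle\xi,\mathcal K_z\rangle$, where
$$\begin{aligned}\mathcal K_z=\mathscr H_{t_1}e_z&+\sum_k\int_{t_0}^{t_1}\mathscr H_t\nabla_k^{\rm T}(\mathscr P_k+\mathscr Q_k-\mathscr P_k\mathscr Q_k)\nabla_ke_z\,dt\\&+\sum_k\int_0^{t_0}\mathscr H_t\nabla_k^{\rm T}\mathscr P_k\mathscr Q_k\nabla_ke_z\,dt .\end{aligned}$$
We claim that
$$\|\mathcal K_z\|_{\rm F}^2\lesssim s,\qquad\|\mathcal K_z\|_\infty\lesssim s .\tag{15}$$

The matrix $H_t=\exp(-tD^{\rm T}D)$ is doubly stochastic, so it contracts the $\ell_2$ and $\ell_\infty$ norms. The eigenvalues $\mu_\omega$ of $D^{\rm T}D$ lie in $[16\omega^2/N^2,4]$. Hence $N^{-1}\sum_\omega\mu_\omega^ie^{-t\mu_\omega}\lesssim(1+t)^{-i-1/2}$ for $0<t\le N^2$ and $i=0,1,2$. For such $t$ and for $i=0,1$, this gives
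$$\|H_t(D^{\rm T}D)^ie_x\|_\infty\lesssim(1+t)^{-i-1/2},\qquad\|H_t(D^{\rm T}D)^ie_x\|_2\lesssim(1+t)^{-i-1/4}.\tag{16}$$
Also $\|H_tD^{\rm T}\|\le t^{-1/2}$.

The tensor $\mathscr H_{t_1}e_z$ is $e^{-t_1\tau^2}$ times a product of $\gamma$ columns of $H_{t_1}$. Its entries are $O(t_1^{-\gamma/2})=O(s)$ and its $\ell_1$ norm is at most $1$, so it obeys (15). If the projections are zero, the claim follows.

Now let $\mathcal T_0$ be regular. On slice $j$, $\mathscr H_t$ acts as $X\mapsto e^{-t\tau_j^2}H_tXH_t$, where
$$\tau_j^2=\sum_{k\in\Gamma_0\setminus\{1,2\}}|\chi_{kj}|^2\ge\tau^2 .$$
The slices of $e_z$ equal $e_xe_y^{\rm T}$ up to a phase. The projections vanish on the slices where $T_0^{(j)}=0$. In each smooth mode, at most $2\lfloor\theta N/4\rfloor+1\le\theta N$ frequencies satisfy $2|\sin(\pi\omega/N)|\le\theta$. By (R2), at most a fraction $\theta^{\gamma-2}$ of the slices therefore contributes.

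Fix a contributing slice. We have $P_{kj}\preceq P_{0j}$ for $k\ne1$ and $Q_{kj}\preceq Q_{0j}$ for $k\ne2$. The entries of a positive semidefinite matrix are bounded by its largest diagonal entry. So, by (R1), every row or column $v$ of these projections satisfies
$$\|v\|_2^2\le\nu,\qquad\|v\|_\infty\le\nu .$$
Next let $u=D^{\rm T}P_{1j}De_x$, or $u=|\chi_{kj}|^2P_{kj}e_x$ with $k\ne1,2$. By (R1), (R2), $\|H_tD^{\rm T}\|\le t^{-1/2}$ and $|\chi|e^{-t|\chi|^2/2}\le t^{-1/2}$,
$$\|u\|_\infty\le\nu\theta^2,\qquad e^{-t\tau_j^2/2}\|H_tu\|_2\le\theta\sqrt{\nu/t}.$$

Up to exchanging the first two modes, the matrices to which $\mathscr H_t$ is applied in $\mathcal K_z$ are of three types. Write $w_t=e^{-t\tau^2/2}$. By (16), their images under $\mathscr H_t$ obey the following bounds, up to constants.

| Projection | Matrix | Frobenius norm | Largest entry |
|---|---|---|---|
| $\mathscr Q_1$ or $\mathscr P_2$ | $D^{\rm T}De_xv^{\rm T}$ | $\sqrt\nu\,(1+t)^{-5/4}$ | $\nu(1+t)^{-3/2}$ |
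| any other $\mathscr P_k$ or $\mathscr Q_k$ | $ue_y^{\rm T}$ | $\theta\sqrt\nu\,t^{-3/4}w_t$ | $\nu\theta^2t^{-1/2}w_t$ |
| $\mathscr P_k\mathscr Q_k$ | $uv^{\rm T}$ | $\theta\nu\,t^{-1/2}w_t$ | $\nu^2\theta^2w_t$ |

Since $\nu\le\theta$, we have $\nu^\gamma\le s$, so $\nu\le t^{-1/2}$ for $t\le t_1$. The third row is thus dominated by the second.

The first type occurs only for $t\in[t_0,t_1]$. The squared Frobenius norm and the largest entry of its integral are $O(\nu(1+t_0)^{-1/2})$. For the other two types, integration over $[0,t_1]$ gives $O(\nu\theta^2L)$ for both quantities. By (11) and (12), all of these are $O(s\theta^{2-\gamma})$. Averaging over the slices as in (3) multiplies them by at most $\theta^{\gamma-2}$. This proves (15).

Applying (9) to the diagonal matrix with entries $\zeta_z$ now gives
$$\big|\,\|\zeta\|_\infty\big|_r\lesssim\sqrt{s\log n/p}+s\log n/p\lesssim C_0^{-1/2}.\tag{17}$$

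*Step 5: conclusion.* Let $\mathcal C$ be the unit ball of the norm $\|\mathcal E\|_1+(b(\mathcal E)+\delta b'(\mathcal E))/a$. By (10), (13), (14) and (17), the variable $Y=\sup_{\mathcal C}|\Phi-\mathbb E\Phi|$ satisfies $|Y|_r\lesssim C_0^{-1/2}$. For large $C_0$, Markov's inequality gives $Y\le1/100$ with probability at least $1-e^{-r}=1-n^{-10}$. Finally, $\mathbb E\Phi(\mathcal E)=(1-2q)\|\mathcal E\|_1\ge\|\mathcal E\|_1/3$. Homogeneity gives (8). ∎

## Appendix B: Proofs of Theorems 1 and 2

Let $\hat{\mathcal T}$ minimize (5), let $\mathcal X$ be any tensor, and put $\mathcal E=\hat{\mathcal T}-\mathcal X$. The difference $|\hat{\mathcal T}_z-\mathcal M_z|-|\mathcal X_z-\mathcal M_z|$ is at least $|\mathcal E_z|-2|\mathcal X_z-\mathcal M_z|$, and also at least $-|\mathcal E_z|$. Use the first bound on $\Omega\setminus\Omega_0$ and the second on $\Omega_0$. Since $\lambda=10a/p$, optimality gives
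$$J_\tau(\hat{\mathcal T})-J_\tau(\mathcal X)+10a\,\Phi(\mathcal E)\le20a\,\eta(\mathcal X).\tag{18}$$
This also holds for (4), with $\mathcal X=\mathcal T_0$, $q=0$ and $\eta=0$, because then $\Phi(\mathcal E)=0$.

For an integer $1\le h\le N$, let $\mathscr A_h$ be the average of the cyclic shifts by all vectors in $\{0,\dots,h-1\}^\Gamma$.

**Lemma 2.** *For every tensor $\mathcal Y$ and every $k\in\Gamma$,*
$$\|\nabla_k\mathscr A_h\mathcal Y\|_{\rm F}\le\frac2h\|\mathcal Y\|_{\rm F},\qquad\|\mathscr A_h\mathcal Y\|_\circledast\le\big(h^{2-\gamma}\min\{\operatorname{rank}\mathcal Y,N/h\}\big)^{1/2}\|\mathcal Y\|_{\rm F}.$$
*The first bound also holds for $\mathscr A_h^{\rm T}$. Neither $\mathscr A_h$ nor $\nabla_k$ increases the rank.*

*Proof.* The first bound follows by telescoping. Slice $j$ of $\mathscr A_h\mathcal Y$ is $\beta_jAY^{(j)}A^{\rm T}$, where $A$ is the one-dimensional averaging matrix. Here $\|A\|\le1$, $\|A\|_{\rm F}^2=N/h$ and, by Parseval, $\ell^{-1}\sum_j|\beta_j|^2=h^{2-\gamma}$. The nuclear norm of this slice is at most $|\beta_j|\min\{\operatorname{rank}\mathcal Y,N/h\}^{1/2}\|Y^{(j)}\|_{\rm F}$. Cauchy–Schwarz in $j$ gives the second bound. The last claim is clear from the action on slices. ∎

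**Proof of Theorem 1.** Take $h=\lceil1/\theta\rceil\le N$ and $\mathcal X=\mathscr A_h^2\mathcal T_0$. Since $\mathscr A_h$ contracts the $\ell_1$ norm,
$$\|\mathcal X-\mathcal T_0\|_1\le2\|\mathscr A_h\mathcal T_0-\mathcal T_0\|_1\le(h-1)\sum_{k\in\Gamma}\|\nabla_k\mathcal T_0\|_1\le2\gamma\epsilon n .$$
For each $k\in\Gamma_0$, the tensor $\nabla_k\mathscr A_h\mathcal T_0$ has rank at most $R$ and Frobenius norm at most $2\theta\sqrt n$. Applying Lemma 2 to it gives
$$\|\nabla_k\mathcal X\|_\circledast\le2\sqrt{R\theta^\gamma n}=2\epsilon an .$$

Use Lemma 1 with zero projections. Then $b(\mathcal E)=b'(\mathcal E)\le J_\tau(\hat{\mathcal T})+J_\tau(\mathcal X)$, and (8) and (18) give
$$3a\|\mathcal E\|_1\le\tfrac65J_\tau(\mathcal X)+20a\,\eta(\mathcal X).$$
Hence $\|\mathcal E\|_1\le(\gamma+1)\epsilon n+7\eta(\mathcal X)$.

The entries of $\mathcal X-\mathcal T_0$ are bounded by $2$. By the scalar Bernstein inequality, with probability at least $1-n^{-10}$,
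$$\eta(\mathcal X)-\eta(\mathcal T_0)\le p^{-1}\|\mathscr P_\Omega(\mathcal X-\mathcal T_0)\|_1\le2\|\mathcal X-\mathcal T_0\|_1+Cp^{-1}\log n .$$
Finally, $p^{-1}\log n\le1/(\nu\theta^{\gamma-1})\le\epsilon N^\gamma\le\epsilon n$. The triangle inequality completes the proof. ∎

**Proof of Theorem 2.** Take $\mathcal X=\mathcal T_0$, and put $\mathcal G=\sum_{k\in\Gamma_0}\nabla_k^{\rm T}\mathcal Z_k$. Then $J_\tau(\mathcal T_0)=\langle\mathcal G,\mathcal T_0\rangle$, and $\|\mathcal G\|_\infty\le2a$ by (R3). Consider the Bregman distance
$$B=J_\tau(\hat{\mathcal T})-\langle\mathcal G,\hat{\mathcal T}\rangle=J_\tau(\hat{\mathcal T})-J_\tau(\mathcal T_0)-\langle\mathcal G,\mathcal E\rangle .$$

Let $(\sigma,u,v)$ run over the singular triples of all slices of all $\nabla_k\hat{\mathcal T}$. For each triple, let $P,Q,Z$ be the matrices $P_{kj},Q_{kj},Z_k^{(j)}$, and put $e=1-\operatorname{Re}u^*Zv$. Then
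$$J_\tau(\hat{\mathcal T})=\frac1\ell\sum\sigma,\qquad B=\frac1\ell\sum\sigma e .$$
Let $\alpha=\|(I-P)u\|_2$ and $\beta=\|(I-Q)v\|_2$. From $|u^*Zv|\le\frac12(\|Pu\|_2^2+\|Qv\|_2^2)$ we get $\alpha^2+\beta^2\le2e$. In particular $B\ge0$, and
$$\|(I-P)uv^*(I-Q)\|_*=\alpha\beta\le e,\qquad\|uv^*-Puv^*Q\|_*\le\alpha+\beta\le2\sqrt e .$$
Both $b$ and $b'$ vanish at $\mathcal T_0$. Summing over the triples and using Cauchy–Schwarz, we obtain
$$b(\mathcal E)\le B,\qquad b'(\mathcal E)\le2\sqrt{B\,J_\tau(\hat{\mathcal T})}.$$

Moreover, $J_\tau(\hat{\mathcal T})\le B+2a\|\mathcal T_0\|_1+2a\|\mathcal E\|_1$. Since $\delta\le1$, it follows that
$$b(\mathcal E)+\delta b'(\mathcal E)\le2B+\delta^2J_\tau(\hat{\mathcal T})\le3B+2a\|\mathcal E\|_1+2a\delta^2\|\mathcal T_0\|_1 .$$
Insert this bound, (8) and $J_\tau(\hat{\mathcal T})-J_\tau(\mathcal T_0)\ge B-2a\|\mathcal E\|_1$ into (18). The result is
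$$0.7B+0.8a\|\mathcal E\|_1\le0.2a\delta^2\|\mathcal T_0\|_1+20a\,\eta(\mathcal T_0).$$
Thus $\|\mathcal E\|_1\le\delta^2\|\mathcal T_0\|_1+25\eta(\mathcal T_0)$. The definition of $\delta$ gives all claims. ∎

## Appendix C: Proofs of Theorems 3 and 4

For a power of two $h\in[2,N]$, let $E_h\in\mathbb R^{N\times N/h}$ have as its columns the translates, by multiples of $h$, of a profile on $\{0,\dots,h-1\}$. The *flat* profile is $1$, and the *smooth* profile is $\sin^2(\pi x/h)$. In both cases $E_h^{\rm T}E_h$ is a multiple of the identity, of order $h$.

For the smooth profile, each column has $\ell_1$ norm $h/2$. Its difference is supported in the same block of length $h$ and has squared norm of order $1/h$. Moreover,
$$\|E_hc\|_\infty\le\|c\|_\infty,\qquad\|D^{\rm T}DE_hc\|_\infty\le2\pi^2h^{-2}\|c\|_\infty .\tag{19}$$
The second bound holds because $E_hc$ samples a $C^1$ function whose derivative has Lipschitz constant at most $2\pi^2h^{-2}\|c\|_\infty$.

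Define $W\in\{0,\pm1\}^{K\times R}$ as follows. Take $R$ columns of a Hadamard matrix of order $K/4$, replace each row $w$ by the two rows $w,-w$, and append $K/2$ zero rows. Then $W^{\rm T}W=(K/2)I$.

**Proof of Theorem 3(a).** Partition the index set into cells with side $N/R$ in mode 2, side $N/K$ in the other modes of $\Gamma$, and side $1$ elsewhere. There are $n\frac RN\rho^{\gamma-1}$ cells. Give them independent random signs. The resulting tensor has rank at most $R$, and each gradient has at most $\rho n$ nonzero entries. At least half of the cells contain no sample. At every entry of such a cell, the conditional expected error is at least $1$. Averaging over the signs gives the claim. ∎

**Proof of Theorem 3(b).** Let $K'$ be the power of two in $[4m/R,8m/R)$, so that $4K\le K'\le N/2$, and put $\kappa=(K/K')^2$. Let $G\in\mathbb R^{K'\times R}$ have zero upper half and independent standard Gaussian entries in its lower half. With the smooth profile, set
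$$A=E_{N/K}W+\kappa E_{N/K'}G,\qquad X=AE_{N/R}^{\rm T}.$$

*Regularity.* For $i=0,1$, the two summands of $D^iA$ occupy disjoint rows. Therefore
$$(D^iA)^{\rm T}D^iA=\alpha_i^2(I+\beta_iG^{\rm T}G),$$
with deterministic $\alpha_i\asymp\rho^i\sqrt N$ and $\beta_i>0$. Put $M_i=(I+\beta_iG^{\rm T}G)^{-1/2}$ and $U_i=D^iAM_i/\alpha_i$. Let $V_i$ be $D^iE_{N/R}$ with its columns normalized. The matrices $U_i$ and $V_i$ have orthonormal columns. The polar factors of $X$, $DX$ and $XD^{\rm T}$ are
$$Z_0=U_0V_0^{\rm T},\qquad Z_1=U_1V_0^{\rm T},\qquad Z_2=U_0V_1^{\rm T}.$$

We have $\|M_i\|\le1$. For orthogonal $O$, the map $G\mapsto GO$ preserves the law of $G$ and sends $M_i$ to $O^{\rm T}M_iO$. This has two consequences.

- Each row of $GM_i$ is rotation invariant and no longer than the same row of $G$. Its entries therefore have moments bounded by those of a standard Gaussian.
- Taking $O$ diagonal with random signs shows that each entry of $WM_i$ is distributed, in modulus, as a mixture of Rademacher sums of variance at most $1$.

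By a union bound and Markov's inequality, with probability at least $0.9$ all these entries are $O(\sqrt{\log N})$ and $\|X\|_1\lesssim N^2$. On this event, (19) and $\kappa(K'/N)^2=\rho^2$ give
$$\|U_0\|_\infty\lesssim\sqrt{(\log N)/N},\qquad\|D^{\rm T}U_1\|_\infty\lesssim\rho\sqrt{(\log N)/N}.$$
By (19), the rows of $V_0$ have $\ell_1$ norm $O(\sqrt{R/N})$. The rows of $D^{\rm T}V_1$ have $\ell_1$ norm $O((R/N)^{3/2})=O(\rho\sqrt{R/N})$. These four bounds give (R1)–(R3) with $\nu=CR\log N/N$ and $\theta=\rho$.

*Error.* The lower half of $X$ consists of $RK'/2$ cells. On each cell, $X$ is one entry of $G$ times a fixed bump of $\ell_1$ norm $w=\kappa N^2/(4RK')$. At least $RK'/4$ cells are unobserved, and their coefficients are independent of the data.

Condition on the data and the estimate, and fix an unobserved cell. The coefficients for which the error on this cell is below $w/8$ form a set of diameter at most $1/4$. Such a set has Gaussian measure below $0.1$. By Markov's inequality, with probability at least $0.8$ at least half of the unobserved cells have error at least $w/8$. The total error is then at least $\kappa N^2/256$.

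Since $\kappa\ge(RK/8m)^2$, with probability at least $0.7$ the matrix $X$ is regular and the relative error is at least $c(RK/m)^2$. By Fubini's theorem, some fixed $X$ has the required property. ∎

**Proof of Theorem 4.** Let $X=E_{N/K}WE_{N/R}^{\rm T}$ and
$$\mathcal T_0(x,y,z_3,\dots,z_d)=X(x,y)\prod_{k\ge3}c_k(z_k).$$
For $k\notin\Gamma$, $c_k$ consists of the first $n_k$ Rudin–Shapiro signs. For $k\in\Gamma$, it consists of the first $K$ such signs, each repeated $N/K$ times. The trigonometric polynomial whose coefficients are the first $t$ Rudin–Shapiro signs is bounded by $5\sqrt t$ [25].

With the flat profile, $\mathcal T_0$ has the stated values, rank and sparsity. With the smooth profile and $d=2$, it is the matrix of the previous proof with $G=0$. There $M_i=I$ and no logarithm arises, so it is $(CR/N,\rho)$-regular. The rest of the proof applies to both profiles.

Put $\bar R=R\rho^{\gamma-2}$. The matrix $X$ has $R$ equal nonzero singular values, of order $N/\sqrt R$. Hence
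$$\|\mathcal T_0\|_\infty\le1,\qquad\|\mathcal T_0\|_{\rm F}^2\asymp n,\qquad\|\mathcal T_0\|\lesssim\sqrt{n/\bar R}.$$
Along mode 1, $\mathcal T_0$ sums to zero on each of the consecutive blocks of length $2/\rho$. Taking negative partial sums within the blocks gives $\mathcal T_0=\nabla_1^{\rm T}\Psi$, with $\|\Psi\|_\infty\le2/\rho$ and $\|\Psi\|\le(2/\rho)\|\mathcal T_0\|$.

Suppose that $\|\hat{\mathcal T}-\mathcal T_0\|_1<cn$ with $c$ small. Then $\langle\Psi,\nabla_1\hat{\mathcal T}\rangle=\langle\mathcal T_0,\hat{\mathcal T}\rangle\gtrsim n$. By duality,
$$\|\hat{\mathcal T}\|_\circledast\gtrsim\sqrt{n\bar R},\quad\|\nabla_1\hat{\mathcal T}\|_1\gtrsim\rho n,\quad\|\nabla_1\hat{\mathcal T}\|_{\rm F}\gtrsim\rho\sqrt n,\quad\|\nabla_1\hat{\mathcal T}\|_\circledast\gtrsim\rho\sqrt{n\bar R}.\tag{20}$$
In each part we find a tensor that fits the data exactly and has a smaller objective. Such a $\hat{\mathcal T}$ is then not a minimizer.

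(a) Let $m=|\Omega|$. The tensor $\mathscr P_\Omega\mathcal T_0$ has TNN at most $\sqrt{Nm}$, TV-1 at most $2\gamma m$, and TV-2 at most $2\gamma\sqrt m$. Under the stated bound on $m$, both of the norms used in (1) are strictly smaller than in (20).

(b) Measure distance by the cyclic sup-metric in the modes of $\Gamma$. Points that differ in another mode are at infinite distance. Let $h_*\le N$ be the largest power of two not exceeding $p^{-1/\gamma}$. For $z\in\Omega$, let $h(z)$ be the largest power of two $h\le h_*$ such that no other sample lies within distance $2h-2$ of $z$. The value $h=1$ always qualifies.

Let $m_h$ be the number of samples with $h(z)=h$. If $h<h_*$, each of them has another sample within distance $4h$. If $h=h_*$, then $ph^\gamma\ge2^{-\gamma}$. In both cases $\mathbb Em_h\lesssim p^2nh^\gamma$.

Let $\mathcal Y_h$ equal $\mathcal T_0(z)$ on the ball of radius $h-1$ about each sample $z$ with $h(z)=h$, and zero elsewhere. These balls are disjoint, and $\|\mathcal Y_h\|_{\rm F}^2\le m_h(2h)^\gamma$. The operator $\mathscr A_h\mathscr A_h^{\rm T}$ averages over offsets of length at most $h-1$. It therefore maps the indicator of the ball about $z$ to a tensor that is $1$ at $z$ and $0$ at all other samples. So $\mathcal Y=\sum_h\mathscr A_h\mathscr A_h^{\rm T}\mathcal Y_h$ agrees with $\mathcal T_0$ on $\Omega$.

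By Lemma 2,
$$J_0(\mathcal Y)\lesssim\sum_h\sqrt{Nh^{1-\gamma}}\cdot\frac1h\sqrt{m_hh^\gamma}=\sum_h\sqrt{Nm_h/h}.$$
Taking expectations and summing over the powers of two $h\le h_*$ gives
$$\mathbb EJ_0(\mathcal Y)\lesssim\sqrt{Nn\,p^{(\gamma+1)/\gamma}} .$$
Under the stated bound on $p$, Markov's inequality shows that, with probability at least $0.9$, $J_0(\mathcal Y)$ is smaller than the last lower bound in (20). ∎
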